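\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pend}{\hfill$\blacksquare$}
\newcommand{\hd}[1]{\par\vskip 3mm\noindent\textbf{#1}\ }
\begin{document}
\title{Robustness of a distribution-free regression functional\\ with the best possible bias factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuo (2018) showed that the maximum bias of the deepest projection regression functional is at most twice a lower bound valid for all regression equivariant functionals. The result requires spherical carriers and errors independent of them.

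This article removes both requirements and lowers the factor $2$ to $2p/(p+1)$, where $p$ is the number of coefficients. One regression, scale, and affine equivariant functional achieves this for every carrier distribution, all conditionally symmetric unimodal errors, every norm, and every contamination level at which breakdown can be avoided. A sample version obeys the same bound in the limit.

No functional has a smaller factor over this class of models. Moreover, there is a spherical model at which no regression and affine equivariant functional attains the lower bound itself.

\bigskip\noindent\textbf{Key words and phrases:} Depth, linear regression, maximum bias, affine equivariance, unimodality, Helly's theorem.

\noindent\textbf{Running title:} Best bias factor in regression.
\end{abstract}

\section{Introduction}

Let $F$ be the distribution of $(y,\x)\in\R^{p+1}$ in the linear model
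\begin{equation}\label{model}
y=\x'\bb_0+e ,
\end{equation}
where a prime stands for transposition. An intercept corresponds to a constant coordinate of $\x$. A functional $T$ is \emph{regression}, \emph{scale}, and \emph{affine equivariant} if the changes $y\mapsto y+\x'\vv$, $y\mapsto sy$ ($s\ne0$), and $\x\mapsto A'\x$ ($A$ nonsingular) turn $T$ into $T+\vv$, $sT$, and $A^{-1}T$, respectively. With $F(\ep,G)=(1-\ep)F+\ep G$, its \emph{maximum bias} (MB) is
\[
\MB(\ep;T,F)=\sup_G\|T(F(\ep,G))-\bb_0\|,
\]
the supremum being over all distributions $G$.

The two-point argument of Huber (1964) gives a number $b$ below which the MB of a regression equivariant functional cannot fall. The median attains it in the location model. For a single carrier, the corresponding role is played by the median of the slopes; see Martin, Yohai and Zamar (1989).

With several carriers, familiar robust functionals do not even stay within a constant multiple of $b$. At the normal model $b$ has order $\ep$, while the MB of the least median of squares has order $\sqrt\ep$ (see Yohai and Zamar (1997)). The deepest regression of Rousseeuw and Hubert (1999) breaks down at $\ep=1/3$ (Van Aelst and Rousseeuw (2000)), where $b$ is still finite.

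The projection estimates of Maronna and Yohai (1993) (MY93) do much better. For elliptical carriers their MB is bounded by approximately $2b$, and they remain the benchmark in the recent account of Adrover and Ruiz (2025). Zuo (2018) (Z18) studied the closely related deepest projection functional
\[
T^*(H)=\arg\min_{\bb}\ \sup_{|\vv|=1}\Big|\mathrm{Med}_H\Big(\frac{y-\x'\bb}{\x'\vv}\Big)\Big|,
\]
where $|\cdot|$ is the Euclidean norm. Proposition 3.2 of Z18 states that, in this norm,
\begin{equation}\label{zuo}
b\le \MB(\ep;T^*,F)\le 2b,\qquad 0<\ep<1/2,
\end{equation}
provided that $\x$ is spherical and $e$ is independent of $\x$ with a symmetric unimodal density. These conditions exclude intercepts, discrete or skewed carriers, and heteroscedasticity. The restriction matters, since MB curves depend strongly on the carrier distribution (Berrendero and Zamar (2001)).

The objective of this article is to find the best version of (\ref{zuo}) that holds without sphericity and independence. We construct a fully equivariant functional $T^\circ$, which uses no knowledge of $\ep$, $F$, or the norm, such that
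\[
b\le \MB(\ep;T^\circ,F)\le\gamma_p\, b,\qquad \gamma_p:=\frac{2p}{p+1},
\]
and we prove that $\gamma_p$ cannot be lowered. For a line with an intercept, for instance, the factor is $4/3$. A change of functional is necessary, because $T^*$ has MB exactly $2b$ at the normal model when $p\ge2$ (Remarks 3.1).

Section 2 defines $T^\circ$. Section 3 proves the bias bound and its optimality, and shows that affine equivariance can rule out the factor one even for spherical carriers. Section 4 treats estimation from a sample. Section 5 lists what remains open.

\section{Unimodal depths and the induced regression functional}

A finite measure on $\R$ is \emph{unimodal about $a$} if it is the sum of a (possibly null) atom at $a$ and a measure with a density that is nondecreasing to the left of $a$ and nonincreasing to the right. Let $\mathcal U(\bb)$ be the set of finite measures on $\R^{p+1}$ under which the conditional law of $y$ given $\x$ is almost surely unimodal about $\x'\bb$. Let $\mathcal S(\bb)$ be the subset for which this law is also symmetric about $\x'\bb$. Our assumption on (\ref{model}) is

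\noindent(\textbf{A1}) $F\in\mathcal S(\bb_0)$. That is, given $\x$, the error is symmetric and unimodal about $0$.

No moments are needed, and the error law may depend on $\x$ in any way.

For a distribution $H$ on $\R^{p+1}$, define two depths of a fit $\bb$:
\begin{align*}
U(\bb;H)&=\sup\{\mu(\R^{p+1}):\ \mu\in\mathcal U(\bb),\ \mu\le H\},\\
S(\bb;H)&=\sup\{\mu(\R^{p+1}):\ \mu\in\mathcal S(\bb),\ \mu\le H\}.
\end{align*}
We often omit $H$. Put $N=U-S\ge0$ and $D_t=tU+(1-t)S$. Call $(\ba,t)\in\R^p\times[0,1]$ \emph{admissible at} $\bb$ if $D_t(\bb)\le D_{1-t}(\ba)$, or equivalently if
\begin{equation}\label{adm}
t\{N(\bb)+N(\ba)\}\le U(\ba)-S(\bb).
\end{equation}
Define the closed convex sets
\begin{align}
R(\bb)&=\overline{\conv}\,\{t(\ba-\bb):\ (\ba,t)\text{ is admissible at }\bb\},\label{R}\\
Q(H)&=\bigcap_{\bb\in\R^p}\{\bb+\gamma_pR(\bb)\}.\label{Q}
\end{align}
Since $(\bb,0)$ is admissible at $\bb$, we have $\mathbf 0\in R(\bb)$. Whenever $Q(H)$ is nonempty and bounded, set
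\[
T^\circ(H)=\text{the centroid of }Q(H),
\]
taken with respect to Lebesgue measure on the affine hull of $Q(H)$.

\hd{Remarks 2.1}

(I) Each of the three changes of variables in Section 1 acts on $\bb$ by an affine bijection that preserves $S$ and $U$. The constructions (\ref{R}), (\ref{Q}), and the centroid commute with affine bijections. Hence $T^\circ$ is regression, scale, and affine equivariant.

(II) Extracting the heaviest component of a prescribed shape from a distribution is an idea from mixture estimation; see Patra and Sen (2016), and Arias-Castro and Jiang (2021) for symmetric and monotone components. Diakonikolas et al.\ (2018) used a center of the set of plausible parameters, together with Jung's theorem, to improve on a factor of two in estimating a normal mean.

(III) The number $\gamma_p$ is familiar in convex geometry. Pairwise intersecting balls of one norm on $\R^p$ have a common point after dilation by $\gamma_p$ about their centers (Bohnenblust (1938) for equal radii, Gr\"unbaum (1959) in general). That theorem suits a norm fixed in advance, which affine equivariance does not allow. For sets of different shapes, pairwise intersection gives no such conclusion, as the three sides of a triangle show. Lemmas 3.1 and 3.2 below supply the additional structure that is needed. \pend

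\section{Robustness of the functional}

\subsection{Maximum bias}

Let $\|\cdot\|$ be any seminorm, possibly depending on $F$. Examples are the Euclidean norm, the Mahalanobis norm $\{E_F(\x'\vv)^2\}^{1/2}$, and the absolute value of one coordinate. For $0\le\ep<1/2$ put
\[
V(\ep,F)=\{\vv:\ (1-\ep)P_F(|e|<|\x'\vv|)\le\ep\},\qquad b(\ep,F)=\sup_{\vv\in V(\ep,F)}\|\vv\|.
\]
Under the conditions of Z18, $V(\ep,F)$ is the ball whose radius is the $1/\{2(1-\ep)\}$ quantile of $e/x_1$. So $b(\ep,F)$ extends the $b$ in (\ref{zuo}). We assume

\noindent(\textbf{A2}) $(1-\ep)P_F(\x'\vv\ne0)>\ep$ for every $\vv\neq\mathbf 0$.

This holds for all $\ep<1/2$ when the nonconstant carriers have a joint density. In general, (A2) is equivalent to compactness of $V(\ep,F)$. Indeed, $V(\ep,F)$ is closed by Fatou's lemma. If it contains $\vv_k$ with $|\vv_k|\to\infty$ and $\vv_k/|\vv_k|\to\vv$, the same lemma shows that $\vv$ violates (A2). Conversely, it contains every multiple of a $\vv$ that violates (A2).

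\hd{Theorem 3.1} Assume (A1).
\begin{itemize}
\item[(i)] Every regression equivariant $T$ has $\MB(\ep;T,F)\ge b(\ep,F)$.
\item[(ii)] Under (A2), $T^\circ$ is defined at $F(\ep,G)$ for every $G$, and
\[
T^\circ(F(\ep,G))-\bb_0\ \in\ \gamma_p\conv V(\ep,F).
\]
Consequently, for all seminorms simultaneously,
\[
b(\ep,F)\le\MB(\ep;T^\circ,F)\le\frac{2p}{p+1}\,b(\ep,F).
\]
\end{itemize}

Part (i) is Huber's argument. Part (ii) rests on two lemmas. The first controls an unknown symmetric component of $H$ by quantities computed from $H$ alone.

\hd{Lemma 3.1} Let $\mu\in\mathcal S(\bb)$ and $\mu\le H$. For all $\ba\in\R^p$ and $t\ge0$,
\[
\mu\big\{|y-\x'\bb|<t|\x'(\ba-\bb)|\big\}\le 1-U(\ba)+t\{N(\bb)+N(\ba)\}.
\]

\hd{Proof:} Let $m_{\x}$ be the conditional law of $y$ given $\x$ under $H$, and let $h_{\x}$ be a jointly measurable density of its absolutely continuous part. Relative to the $\x$-marginal of $H$, any $\mu\le H$ disintegrates into measures $\mu_{\x}\le m_{\x}$.

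Fix $\x$. For $u>0$ and $a\in\R$, let $I_u(a)$ be the largest closed interval containing $a$ on which $h_{\x}>u$ almost everywhere. It may reduce to $\{a\}$. Let $J_u(a)$ be its largest subinterval symmetric about $a$. The endpoints are measurable in $(\x,u,a)$ by Fubini's theorem.

The measure with atom $m_{\x}\{a\}$ at $a$ and density $\int_0^\infty \mathbf 1_{I_u(a)}\,du$ is unimodal about $a$ and lies below $m_{\x}$. It is the greatest such measure, because a density $g\le h_{\x}$ that is unimodal about $a$ has $\{g>u\}\subset I_u(a)$. Using $J_u(a)$ instead gives the greatest symmetric unimodal one. Writing $|\cdot|$ for the Lebesgue measure of a set, their masses are
\[
U_{\x}(a)=m_{\x}\{a\}+\int_0^\infty|I_u(a)|\,du,\qquad S_{\x}(a)=m_{\x}\{a\}+\int_0^\infty|J_u(a)|\,du .
\]
Thus $U(\bb)=E_HU_{\x}(\x'\bb)$ and $S(\bb)=E_HS_{\x}(\x'\bb)$.

Put $a=\x'\bb$, $c=\x'\ba$, $d=|a-c|$, and $N_{\x}=U_{\x}-S_{\x}$. It suffices to prove
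\begin{equation}\label{cond}
\mu_{\x}\{|y-a|<td\}\le1-U_{\x}(c)+t\{N_{\x}(a)+N_{\x}(c)\}.
\end{equation}
This is trivial if $d=0$, so let $d>0$. The left side is at most $m_{\x}\{a\}+\int_0^\infty\min\{|J_u(a)|,2td\}\,du$. We claim that
\begin{equation}\label{level}
\min\{|J_u(a)|,2td\}\le\Big[|\{h_{\x}>u\}|-|I_u(c)|\Big]+t\Big[|I_u(a)|-|J_u(a)|+|I_u(c)|-|J_u(c)|\Big].
\end{equation}
Both brackets are nonnegative. By maximality, $I_u(a)$ and $I_u(c)$ are disjoint or equal. If they are disjoint, the first bracket is at least $|I_u(a)|\ge|J_u(a)|$. If they are equal, with midpoint $z$, the second bracket equals $2|a-z|+2|c-z|\ge2d$. This proves (\ref{level}). Integrating over $u$ and using $m_{\x}\{a\}+m_{\x}\{c\}+\int h_{\x}\le1$ gives (\ref{cond}). \pend

The second lemma is purely geometric.

\hd{Lemma 3.2} Let $S\le U$ be arbitrary real functions on $\R^p$, and define $R$ by (\ref{adm}) and (\ref{R}). For any $m\ge2$ points $\bb_1,\dots,\bb_m$, the sets $\bb_i+(2-2/m)R(\bb_i)$ have a common point.

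\hd{Proof:} Write $\gamma=2-2/m$, $S_i=S(\bb_i)$, and $U_i=U(\bb_i)$. Let $t_{ij}$ be the largest $t\in[0,1]$ such that $(\bb_j,t)$ is admissible at $\bb_i$, with $t_{ij}=0$ if there is none. The polytope
\[
P_i=\conv\{t_{ij}(\bb_j-\bb_i):1\le j\le m\}
\]
contains $\mathbf 0$ and lies in $R(\bb_i)$. Assume first that $S_i<U_i$ for all $i$, and suppose that the sets $\bb_i+\gamma P_i$ have no common point.

\emph{Step 1: separation.} The product of these sets is compact, convex, and disjoint from the diagonal of $(\R^p)^m$. Hence there are vectors $\bx_i$ with
\[
\sum_i\bx_i=\mathbf 0,\qquad \sum_i\Big(\bx_i'\bb_i+\gamma\max_{\vv\in P_i}\bx_i'\vv\Big)<0 .
\]
Choose $\kappa_i>\max_{P_i}\bx_i'\vv\ge0$ so that the inequality persists with $\kappa_i$ in place of the maxima, and rescale so that $\sum_i\kappa_i=1$. With the convention $1/0=\infty$, every $j$ satisfies
\begin{equation}\label{sep}
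\gamma<-\sum_i\bx_i'\bb_i=\sum_{i:\,i\ne j}\bx_i'(\bb_j-\bb_i)\le\sum_{i:\,i\ne j}\frac{\kappa_i}{t_{ij}} .
\end{equation}

\emph{Step 2: choice of a level.} For $z>\max_iS_i$ put
\[
a_i=z-S_i>0,\qquad c_i=(U_i-z)_+,\qquad r_i=c_i/a_i .
\]
The sum $\sum_i\kappa_ir_i$ is continuous in $z$, vanishes for large $z$, and tends to infinity as $z\downarrow\max_iS_i$. Fix $z$ so that it equals one. Let
\[
B_{ij}=\frac{a_j+c_i}{a_i+c_j},\qquad\text{so that } B_{ij}B_{ji}=1 .
\]
If $r_j>0$ and $t=1/(1+B_{ij})$, then
\[
D_t(\bb_i)-z\le tc_i-(1-t)a_i=(1-t)c_j-ta_j=D_{1-t}(\bb_j)-z .
\]
Therefore $1/t_{ij}\le1+B_{ij}$ whenever $r_j>0$. Moreover, for all $i$ and $j$,
\begin{equation}\label{square}
1+r_ir_j-r_jB_{ij}-r_iB_{ji}=(B_{ij}-r_i)(B_{ji}-r_j)=\frac{(a_ia_j-c_ic_j)^2}{a_ia_j(a_i+c_j)(a_j+c_i)}\ge0 .
\end{equation}

\emph{Step 3: averaging.} Put $w_i=\kappa_i(1+r_i)$, so that $\sum_iw_i=2$. Average (\ref{sep}) over $j$ with the weights $\kappa_jr_j$, symmetrize in $(i,j)$, and apply (\ref{square}). With sums over ordered pairs, this gives
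\[
\gamma<\frac12\sum_{i\ne j}\kappa_i\kappa_j(r_i+r_j+r_jB_{ij}+r_iB_{ji})\le\frac12\sum_{i\ne j}w_iw_j=2-\frac12\sum_iw_i^2\le2-\frac2m ,
\]
a contradiction.

If $S_i=U_i$ for some $i$, apply the above to $U+\eta$ and let $\eta\downarrow0$. Along a subsequence, the numbers $t_{ij}$ and the common points of the polytopes converge. Since (\ref{adm}) is a closed condition, each limit of $t_{ij}$ is zero or admissible for $(S,U)$. So the limiting point lies in every $\bb_i+\gamma R(\bb_i)$. \pend

\hd{Proof of Theorem 3.1}

(i) Let $\vv\in V(\ep,F)$ and let $F^\pm$ be the law of $(y\pm\x'\vv,\x)$ under $F$. Let $F^+\vee F^-$ be the least measure above both. Given $\x$ with $\x'\vv\ne0$, it agrees on each side of $\x'\bb_0$ with the law whose mode is on that side. Its total mass is therefore $1+P_F(|e|<|\x'\vv|)\le1/(1-\ep)$. Hence some distribution $H$ is an $\ep$-contamination of both $F^+$ and $F^-$. By regression equivariance,
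\[
2\|\vv\|\le\|T(H)-\bb_0-\vv\|+\|T(H)-\bb_0+\vv\|\le2\,\MB(\ep;T,F).
\]

(ii) Let $H=F(\ep,G)$ and $\mu=(1-\ep)F$. Then $\mu\in\mathcal S(\bb_0)$ and $\mu\le H$, so $S(\bb_0)\ge1-\ep$. If $(\ba,t)$ is admissible at $\bb_0$, Lemma 3.1 and (\ref{adm}) give
\begin{equation}\label{inV}
(1-\ep)P_F\big(|e|<t|\x'(\ba-\bb_0)|\big)\le1-S(\bb_0)\le\ep .
\end{equation}
That is, $t(\ba-\bb_0)\in V(\ep,F)$. So $R(\bb_0)\subset\conv V(\ep,F)$, which is compact by (A2).

By Lemma 3.2, any $p+1$ of the closed convex sets in (\ref{Q}) intersect. One of these sets is compact, so Helly's theorem shows that $Q(H)$ is nonempty and compact. Its centroid lies in $Q(H)\subset\bb_0+\gamma_p\conv V(\ep,F)$. \pend

\hd{Corollary 3.1} Assume (A1) and $P_F(\x'\vv\ne0)>0$ for all $\vv\ne\mathbf 0$. Then $T^\circ(F)=\bb_0$, and no regression equivariant functional has a larger asymptotic breakdown point at $F$. That point is $1/2$ if $P_F(\x'\vv=0)=0$ for all $\vv\ne\mathbf 0$.

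\hd{Proof:} A unimodal law charges every neighborhood of its mode, so $V(0,F)=\{\mathbf 0\}$. In the Euclidean norm, the MB of $T^\circ$ is finite under (A2). If (A2) fails, part (i) of the theorem shows that every regression equivariant functional has infinite MB. \pend

\hd{Remarks 3.1}

(I) The theorem improves on $T^*$ itself, and not only on its bound. Let $p\ge2$ and $F=N(\mathbf 0,I_{p+1})$, and let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Contaminate $F$ by a point mass at $(\tau,\mathbf e_1)$, $\tau>0$. Under $F$, for $|\vv|=1$, the ratio $(y-\x'\bb)/\x'\vv$ is Cauchy with center $-\bb'\vv$ and scale at least one. The contaminated median is the point nearest to the contaminating ratio in an interval with this center and half-length at least $b$.

If $\beta_1\ne\tau$, let $\vv\to\mathbf e_2$ with $v_1$ of either sign. The contaminating ratio tends to $\pm\infty$, so the criterion of $T^*$ is at least $b$. If $\bb=\tau\mathbf e_1$, the absolute median is at most $(\tau|v_1|-b)_+$. For $\tau<2b$, every minimizer therefore has $\beta_1=\tau$, and so $\MB(\ep;T^*,F)=2b$. Theorem 4.1 of MY93 has the same value for a related estimate.

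(II) Now multiply the first carrier by $M$. In the original coordinates, the median in direction $\vv$ receives the weight $(1-v_1^2+v_1^2/M^2)^{1/2}$. Since $\max_{0\le s\le1}\sqrt{1-s^2}\,(3s-1)<1$, the argument in (I) works with $\tau=3b$ for large $M$. Thus the Mahalanobis MB of $T^*$ is at least $3b$ at some normal models. In particular, $T^*$ is not affine equivariant, contrary to Remarks 2.1 of Z18.

(III) Taking $t=1/2$ in (\ref{inV}) shows that any maximizer of $S+U$ lies in $\bb_0+2V(\ep,F)$. This simpler deepest fit already extends (\ref{zuo}) to all models satisfying (A1). \pend

\subsection{Optimality of the factor}

The factor $\gamma_p$ cannot be reduced, even for independent errors with a known distribution and for functionals that know $\ep$.

\hd{Theorem 3.2} Let $0<\ep<1/(p+1)$ and $\gamma<\gamma_p$. There are models $F_1,\dots,F_{p+1}$ satisfying (A1) and (A2), with finitely supported carriers and independent standard Laplace errors, such that every functional $T$ has
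\[
\MB(\ep;T,F_i)>\gamma\, b(\ep,F_i)\quad\text{for some } i .
\]
Both sides are measured in the Mahalanobis norm $\|\cdot\|_i$ of $F_i$.

\hd{Proof:} Let $m=p+1$. Take the vertices $\z_1,\dots,\z_m\in\R^p$ of a regular simplex with $\z_i'\z_k=\mathbf 1\{i=k\}-1/m$. They sum to zero, and any $p$ of them span $\R^p$. Fix $\theta>0$ so small that $e^\theta(1/m-\ep)<1/m$. For large $M$ define the positive numbers
\[
\eta=M^{-3},\qquad w=e^\theta\{1/m-\ep+(m-2)\eta\},\qquad \tilde w=1/m-w-\eta .
\]
Let $F_i$ have coefficient $\bb_i=\theta\z_i$. Let the carrier marginal of $(1-\ep)F_i$ have masses
\[
w\text{ at }\z_k\ \text{ and }\ \tilde w\text{ at }M\z_k\quad(k\ne i),\qquad we^{-\theta}\text{ at }\z_i,\qquad \eta\text{ at }\z_i/\eta .
\]
These add up to $1-\ep$.

Over the carrier points $\z_k$ and $M\z_k$, all the measures $(1-\ep)F_i$ with $i\ne k$ coincide. Over $\z_k$ they dominate $(1-\ep)F_k$, because $e^{-\theta}e^{-|s-\theta|}\le e^{-|s|}$. Hence $H=\bigvee_i(1-\ep)F_i$ has mass $m(w+\tilde w+\eta)=1$ and is an $\ep$-contamination of every $F_i$. Some $i$ has $\z_i'T(H)\le0$, and for it
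\begin{equation}\label{far}
|\z_i'(T(H)-\bb_i)|\ge\theta(1-1/m).
\end{equation}

Next we bound $b(\ep,F_i)$. Let $\psi(s)=1-e^{-s}$ and $\vv\in V(\ep,F_i)$. For $k\ne i$ we have $(w+\tilde w)\psi(|\z_k'\vv|)\le\ep$, and $w+\tilde w\to1/m>\ep$. So $V(\ep,F_i)$ is bounded uniformly for large $M$, and (A2) holds.

Put $s=|\z_i'\vv|\le\sum_{k\ne i}|\z_k'\vv|$. As $\psi$ is increasing and subadditive,
\[
w(1+e^{-\theta})\psi(s)+\tilde w\,\psi(Ms)\le\ep=w(1-e^{-\theta})+\tilde w+(m-1)\eta .
\]
Define $s_\theta=\log\{(1+e^\theta)/2\}$, so that $\psi(s_\theta)=(1-e^{-\theta})/(1+e^{-\theta})$. As $M\to\infty$, the display gives $s\le s_\theta+o(1)$ uniformly over $V(\ep,F_i)$.

Finally, for all $\vv\in\R^p$,
\[
(\z_i'\vv)^2\le(1-\ep)\eta\|\vv\|_i^2\le(\z_i'\vv)^2+|\vv|^2/M .
\]
Together with (\ref{far}), this yields
\[
\frac{\MB(\ep;T,F_i)}{b(\ep,F_i)}\ge\frac{\theta(1-1/m)}{s_\theta+o(1)},
\]
where the $o(1)$ does not depend on $T$. Since $s_\theta\sim\theta/2$ as $\theta\to0$, the right side exceeds $\gamma$ if $\theta$ is small and then $M$ is large. \pend

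\hd{Remarks 3.2}

(I) Theorems 3.1 and 3.2 solve a minimax problem. For each $0<\ep<1/(p+1)$,
\[
\min_T\ \sup_F\ \frac{\MB(\ep;T,F)}{b(\ep,F)}=\frac{2p}{p+1}
\]
in the Mahalanobis norm. Here $F$ ranges over the models with (A1), (A2), $E_F|\x|^2<\infty$, and $b(\ep,F)>0$. The same functional $T^\circ$ attains the minimum for all these $\ep$.

(II) The $F_i$ are orthogonal images of each other. For an affine equivariant $T$, the inequality of Theorem 3.2 therefore holds at the single model $F_1$. \pend

\subsection{Spherical carriers}

One may hope that, under the conditions of Z18, an affine equivariant functional tailored to the model always attains $b$. This is not so.

\hd{Proposition 3.1} Let $p=2$ and $\bb_0=\mathbf 0$. Let $\x$ have density $\exp(-|\x|)/(2\pi)$ and let $e$ be standard Laplace and independent of $\x$. Then, in the Euclidean norm,
\[
\liminf_{\ep\downarrow0}\ \inf_T\ \frac{\MB(\ep;T,F)}{b(\ep,F)}\ge\frac{16}{9\sqrt3}>1 ,
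\]
where $T$ ranges over all regression and affine equivariant functionals.

\hd{Proof:} Take unit vectors $\uu_1,\uu_2,\uu_3$ with sum zero. For $\delta>0$ let $A_i$ be the symmetric matrix with eigenvalue $e^{\delta/2}$ on $\uu_i$ and $e^{-\delta/2}$ on $\uu_i^\perp$. The image $F_i$ of $F$ under $\x\mapsto A_i^{-1}\x$, followed by $y\mapsto y+\delta\x'\uu_i$, has density
\[
f_i(y,\x)=(4\pi)^{-1}\exp(-|A_i\x|-|y-\delta\x'\uu_i|).
\]
Let $\varphi_i$ be the angle between $\operatorname{sign}(y)\x$ and $\uu_i$. At $\delta=0$,
\[
\partial_\delta\log f_i=|\x|\,g(\varphi_i),\qquad g(\varphi)=\cos\varphi-\tfrac12\cos2\varphi .
\]
The three cosines sum to zero. So for distinct $i,j,k$,
\[
g(\varphi_i)-g(\varphi_j)=(\cos\varphi_i-\cos\varphi_j)(1+\cos\varphi_k).
\]
Thus $g(\varphi_i)$ is largest for the smallest angle, which under $F$ is uniform on $[0,\pi/3]$ and independent of $|\x|$. Also $E|\x|=2$. For $\delta\le1/4$, the difference quotients of the $f_i$ are bounded by $2|\x|e^{|\x|/2}$ times the density of $F$. Dominated convergence gives
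\[
\int\max_if_i=1+\frac{6\delta}{\pi}\int_0^{\pi/3}g(\varphi)\,d\varphi+o(\delta)=1+\frac{9\sqrt3}{4\pi}\,\delta+o(\delta).
\]

For small $\ep$ we can therefore choose $\delta\sim4\pi\ep/(9\sqrt3)$ such that $(1-\ep)\max_if_i$ is the density of a distribution $H$. This $H$ is an $\ep$-contamination of each $F_i$. Some $i$ has $\uu_i'T(H)\le0$, so by equivariance
\[
\MB(\ep;T,F)\ge\max_i|A_i^{-1}(T(H)-\delta\uu_i)|\ge e^{-\delta/2}\delta .
\]
On the other hand, $E(1-e^{-b|x_1|})=\ep/(1-\ep)$ and $E|x_1|=4/\pi$ give $b\sim\pi\ep/4$. The result follows. \pend

\section{Estimation from a sample}

At an empirical distribution $H_n$, the depths $S$ and $U$ only count exactly fitted points, so direct substitution is of no use. Following the one-sided approach of Donoho (1988), we maximize them over a shrinking neighborhood of $H_n$.

Let $\Delta(H,\tilde H)$ be the supremum of $|H(C)-\tilde H(C)|$ over closed halfspaces $C\subset\R^{p+1}$. Put
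\[
S_n(\bb)=\sup\{S(\bb;\tilde H):\ \Delta(\tilde H,H_n)\le n^{-1/3}\},
\]
and define $U_n$ in the same way. Let $R_n$ and $T_n^\circ$ be obtained from $(S_n,U_n)$ as in Section 2. Since $\Delta$ is invariant under linear bijections, $T_n^\circ$ has all three equivariance properties.

\hd{Proposition 4.1} Assume (A1) and (A2), and let the observations be independent with law $H=F(\ep,G)$, where $G$ is arbitrary. Almost surely, $T_n^\circ$ is defined for all large $n$ and, for every seminorm,
\[
\limsup_{n\to\infty}\|T_n^\circ-\bb_0\|\le\frac{2p}{p+1}\,b(\ep,F).
\]

The proof uses upper semicontinuity of the two depths.

\hd{Lemma 4.1} Let $\tilde H_k\to H$ weakly.
\begin{itemize}
\item[(i)] If $\ba_k\to\ba$, then $\limsup_kU(\ba_k;\tilde H_k)\le U(\ba;H)$, and likewise for $S$.
\item[(ii)] If $|\ba_k|\to\infty$ and $\ba_k/|\ba_k|\to\vv$, then $\limsup_kU(\ba_k;\tilde H_k)\le H(\x'\vv=0)$.
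\end{itemize}

\hd{Proof:} Let $w$ be the upper limit in question. We may assume $w>0$. Along a subsequence there are probability measures $\nu_k\in\mathcal U(\ba_k)$ and numbers $w_k\to w$ with $w_k\nu_k\le\tilde H_k$. The $\nu_k$ are tight, so we may assume $\nu_k\to\nu$ weakly. Then $w\nu\le H$.

(i) Khintchine's theorem (Feller (1971), Section V.9) says that a law is unimodal about $0$ exactly when it is the law of $WZ$, with $W$ uniform on $[0,1]$ and independent of $Z$. Applied conditionally, it shows that $\nu_k$ is the law of $(\x_k'\ba_k+WZ_k,\x_k)$, with $W$ independent of $(Z_k,\x_k)$. Since $P(|Z_k|>2K)\le2P(|WZ_k|>K)$, the pairs $(Z_k,\x_k)$ are tight. Passing to a subsequence, $\nu$ has the same representation with $\ba$. So $\nu\in\mathcal U(\ba)$ and $w\le U(\ba;H)$. For $S$, take $W$ uniform on $[-1,1]$.

(ii) A law unimodal about $a$, with $|a|>K$, gives $[-K,K]$ mass at most $2K/(|a|-K)$. So for $L>K$,
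\[
\nu_k(|\x'\ba_k|>L)\le\nu_k(|y|>K)+2K/(L-K).
\]
Hence $\x'\ba_k$ is tight under $\nu_k$. Dividing by $|\ba_k|$ shows that $\nu(\x'\vv=0)=1$. Thus $w\le H(\x'\vv=0)$. \pend

\hd{Proof of Proposition 4.1}

The Vapnik--Chervonenkis inequality gives $P\{\Delta(H_n,H)>s\}\le8(n+1)^{p+2}e^{-ns^2/32}$. By the Borel--Cantelli lemma, almost surely $\Delta(H_n,H)\le n^{-1/3}$ for all large $n$. Fix such a sample sequence. Then $S_n\ge S(\cdot;H)$ and $U_n\ge U(\cdot;H)$ for large $n$. Also, any distributions $\tilde H_n$ with $\Delta(\tilde H_n,H_n)\le n^{-1/3}$ converge weakly to $H$, by the Cram\'er--Wold theorem.

Along any subsequence, let $(\ba_n,t_n)$ be admissible at $\bb_0$ for $(S_n,U_n)$. For large $n$,
\[
1-\ep\le D_{t_n}(\bb_0;H)\le(1-t_n)U_n(\ba_n)+t_nS_n(\ba_n)\le U_n(\ba_n).
\]
Apply Lemma 4.1 to distributions that attain the suprema $U_n(\ba_n)$ and $S_n(\ba_n)$ to within $1/n$. By (A2), $H(\x'\vv=0)<1-\ep$ for all $\vv\ne\mathbf 0$, so part (ii) shows that $\ba_n$ is bounded. By part (i), every limit point $(\ba,t)$ is admissible at $\bb_0$ for $H$. Hence $t(\ba-\bb_0)\in V(\ep,F)$ by (\ref{inV}).

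It follows that, for each $\eta>0$, the set $R_n(\bb_0)$ eventually lies within Euclidean distance $\eta$ of $\conv V(\ep,F)$. In particular it is compact. Lemma 3.2 applies to the pair $S_n\le U_n$. By Helly's theorem, $T_n^\circ$ is then defined and lies in $\bb_0+\gamma_pR_n(\bb_0)$. Letting $\eta\downarrow0$ completes the proof. \pend

\section{Discussions and concluding remarks}

The bound (\ref{zuo}) of Z18 has been improved in its constant and in its scope. The functional $T^\circ$ stays within the factor $2p/(p+1)$ of the lower bound at every model with conditionally symmetric unimodal errors. It does so for each coefficient and each linear contrast at once, and it is affine equivariant. No smaller factor is possible over this class.

Some questions are not settled here. Theorem 3.2 proves optimality at each fixed $\ep<1/(p+1)$, and a smaller factor may be possible at larger $\ep$. At a single model, such as the normal one, we show only that the minimax bias of affine equivariant functionals lies between $b$ and $\gamma_pb$. Proposition 3.1 shows that it need not equal $b$. Finally, we have given neither a convergence rate nor an efficient algorithm for $T_n^\circ$, so in these respects the projection estimates remain better understood.

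\end{document}
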